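# Sharp Bounds on the Number of Symbols for Equivalence Checking of Symbolic Weighted Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let two symbolic weighted finite automata over a field have $n$ states in total and represent different power series. Assume that every nonzero linear combination of their guard functions is nonzero on a random symbol with probability at least $\rho$. We prove that they agree on all strings over $s$ independent random symbols with probability at most $(n-1)(1-\rho/2)^s$. Hence $\lceil \ln n/\ln\frac{2}{2-\rho}\rceil$ distinct symbols suffice to write a counterexample. For $\rho=n^{-o(1)}$, this number is asymptotically optimal in the worst case over such guards, including its leading constant. For polynomial guards of arbitrary degree on an infinite subset of the field, the worst-case number is exactly $\lfloor\log_2 n\rfloor$.

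# Chapter 1. Introduction

This paper determines how many different symbols are needed to tell two symbolic weighted finite automata (SWFAs) apart, in terms of how often their guard functions vanish. An SWFA is a weighted finite automaton (WFA) whose edges carry *guard functions* from a possibly infinite alphabet $\Sigma$ to the weights. Restricted to a finite set $\sigma\subseteq\Sigma$, it becomes an ordinary WFA. We ask how small $\sigma$ can be before this restriction hides the difference between two automata.

Suzuki [12], extending joint work with Hendrian, Yoshinaka and Shinohara [13], developed equivalence checking and learning for SWFAs over a field, assuming that the guard class is closed under linear combination. Small sets of symbols appear twice in that work. The equivalence checker calls a zero-checking procedure for guards to collect $O(n)$ symbols, where $n$ is the total number of states. The spectral learner fits its guards on a random set $\sigma$, and how small $\sigma$ can be is examined by experiments.

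The earlier bounds known to us are linear in $n$ or in the dimension of the guard class. Schützenberger's theory [10] gives a counterexample of length at most $n-1$, and so with at most $n-1$ symbols. The randomized test of Kiefer et al. [8] draws fresh values for each position of a string. A sample that meets the support of every nonzero guard, as an $\varepsilon$-net of Haussler and Welzl [4] does, is at least as large as the dimension of the guard class. Finite restrictions of deterministic symbolic machines were studied by Huang and Peleska [6]. The additional difficulty for weighted automata is cancellation: every edge can be enabled by $\sigma$ while every string over $\sigma$ has weight zero.

We prove a logarithmic bound that does not involve the dimension. Call a guard class *$\rho$-dense* if each of its nonzero members is nonzero on a random symbol with probability at least $\rho$. For such a class, $s$ random symbols fail to separate two given inequivalent SWFAs with probability at most
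$$(n-1)(1-\rho/2)^s$$
(Theorem 4.2). For nonnegative weights, a union bound along one path gives $(n-1)(1-\rho)^s$. Thus cancellation does no more harm than halving $\rho$. The resulting equivalence checker only evaluates guards and needs no zero-checking.

We also show that the halving is unavoidable in the worst case over $\rho$-dense classes. We construct nonzero SWFAs with real piecewise polynomial guards and $O(s^3(1-\rho/2)^{-s})$ states that vanish on every string with at most $s$ distinct symbols (Theorem 5.4). For polynomial guards of arbitrary degree on an infinite alphabet, the exact worst-case number of symbols is $\lfloor\log_2 n\rfloor$. Theorem 5.7 gives an exact formula that also covers piecewise polynomial and piecewise analytic guards on a fixed partition.

Our proofs measure a function by the sum of its ranks over all cuts of the string. This measure is due to Nisan [9], and our lower bounds use the subset construction for the determinant that he showed to be optimal. The closest results we know come from algebraic complexity. Forbes et al. [3] proved exponential lower bounds for read-once oblivious branching programs that compute multiples of certain products of linear forms. Arvind et al. [1] detected a nonzero noncommutative polynomial with matrices whose dimension is logarithmic in its number of monomials, a number that can be exponential in $n$. Our new tool is a splitting lemma (Lemma 3.4). It substitutes one symbol in two different ways so that the two results together have no more rank than the original at any position where the symbol is usable.

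# Chapter 2. Preliminaries

## 2.1 Symbolic Weighted Finite Automata

We follow the notation of [12]. Let $\mathbb F$ be a field and $\Sigma$ an alphabet. A *guard class* is a set $\mathscr G\subseteq\mathbb F^\Sigma$ that satisfies the following assumption.

**Assumption 1.** *$\mathscr G$ is a linear subspace of $\mathbb F^\Sigma$.*

An SWFA over $\mathscr G$ is a tuple $\mathcal A=(\mathscr G,Q,\vec\alpha,\vec\beta,\Delta)$ with a finite state set $Q$, vectors $\vec\alpha,\vec\beta\in\mathbb F^Q$, and $\Delta\in\mathscr G^{Q\times Q}$. Evaluating the entries of $\Delta$ at $x\in\Sigma$ gives a matrix $\Delta_x$. For $w=x_1\cdots x_\ell$, put $\Delta_w=\Delta_{x_1}\cdots\Delta_{x_\ell}$. The automaton represents the power series $f_{\mathcal A}(w)=\vec\alpha^\top\Delta_w\vec\beta$. The *zero SWFA* has no states. By Assumption 1,
$$\bigl(x\mapsto f_{\mathcal A}(uxv)\bigr)\in\mathscr G\quad\text{for all }u,v\in\Sigma^*. \tag{2.1}$$

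A *witness* of a series $f$ is a string $w$ with $f(w)\ne0$. A set $\sigma\subseteq\Sigma$ *misses* $f$ if $\sigma^*$ contains no witness.

The disjoint union of two SWFAs, with one initial vector negated, represents the difference of their series. Its witnesses are the counterexamples to their equivalence. Conversely, any SWFA can be compared with the zero SWFA. We therefore state our results for one nonzero series with $n$ states.

## 2.2 Notation

For a possibly infinite matrix $M$, we write $M_{(X,Y)}$ for the block with rows $X$ and columns $Y$. We use the standard fact that the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

The Hankel matrix of $f$ is given by $\mathbf H[u,v]=f(uv)$ for $u,v\in\Sigma^*$. If an SWFA with $n$ states represents $f$, then $\operatorname{rank}(\mathbf H)\le n$, because $f(uv)=(\vec\alpha^\top\Delta_u)(\Delta_v\vec\beta)$.

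For a set $I$ of integers, $I_{<k}$ and $I_{\ge k}$ denote the sets of its elements that are less than $k$ and at least $k$, respectively. For $0<\rho\le1$, let
$$\lambda_\rho=\ln\frac{2}{2-\rho}.$$
Then $1-\rho/2=e^{-\lambda_\rho}$ and $\rho/2\le\lambda_\rho\le\ln2$.

# Chapter 3. Substitution of a Single Symbol

We will build a witness by taking symbols one at a time and writing each of them into several positions. This chapter shows how much progress one symbol can make.

## 3.1 Definition

**Definition 3.1.** A *form* on a finite set $I$ of positive integers, called *positions*, is a function $F:\Sigma^I\to\mathbb F$. For a positive integer $k$, let $M_k(F)$ be the matrix of values of $F$ whose rows are indexed by $\Sigma^{I_{<k}}$ and whose columns are indexed by $\Sigma^{I_{\ge k}}$. Let $r_k(F)=\operatorname{rank}(M_k(F))$. The *size* of $F$ is
$$N(F)=\sum_{k\in I}r_k(F).$$
A *restriction* of $F$ is a form on a subset of $I$, obtained by fixing symbols at the other positions.

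All forms that we consider have finite ranks. A form on $\varnothing$ is a scalar and has size $0$. If $F\neq0$, then $r_k(F)\ge1$ for every $k$, so $N(F)\ge|I|$. Taking a restriction or shrinking the alphabet replaces $M_k(F)$ by a submatrix. Hence neither operation increases any $r_k$.

For a nonzero series $f$ whose shortest witnesses have length $\ell$, the *leading form* of $f$ is the form $f|_{\Sigma^\ell}$ on $\{1,\dots,\ell\}$.

## 3.2 Basic Properties

**Lemma 3.2.** *If an SWFA with $n$ states represents $f\ne0$, then the leading form $F$ of $f$ satisfies $N(F)\le n-1$.*

**Proof:** Consider the blocks $\mathbf H_{(\Sigma^i,\Sigma^{\ell-j})}$ for $0\le i,j\le\ell$. For $i<j$ the block is zero, since its entries are values of $f$ on strings shorter than $\ell$. For $i=j$ it is $M_{i+1}(F)$. Thus $\sum_{k=1}^{\ell+1}r_k(F)\le\operatorname{rank}(\mathbf H)\le n$. The last term of the sum is $1$, and the other terms add up to $N(F)$. ■

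For the rest of this chapter, fix a form $F$ on $I$ and a symbol $y$. For $C\subseteq I$, let $F_C$ be the restriction obtained by writing $y$ at all positions of $C$. Note that $F_C=0$ implies $F_{C'}=0$ for every $C'\supseteq C$.

**Lemma 3.3.** *Let $C,D\subseteq I$. If $F_{C_{<k}\cup D_{\ge k}}=0$, then $r_k(F_C)+r_k(F_D)\le r_k(F)$.*

**Proof:** Let $M=M_k(F)$. Let $X_C$ be the set of row indices that have $y$ at all positions of $C_{<k}$, and let $Y_C$ be the set of column indices that have $y$ at all positions of $C_{\ge k}$. Define $X_D$ and $Y_D$ in the same way. The matrix
$$\begin{pmatrix}M_{(X_C,Y_C)}&M_{(X_C,Y_D)}\\ M_{(X_D,Y_C)}&M_{(X_D,Y_D)}\end{pmatrix}$$
is obtained by selecting rows and columns of $M$, possibly with repetition. So its rank is at most $r_k(F)$. Its diagonal blocks are $M_k(F_C)$ and $M_k(F_D)$, and its upper right block is zero by the hypothesis. ■

## 3.3 The Splitting Lemma

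Lemma 3.3 concerns one cut. We now find a single pair of sets that handles all positions where $y$ can be written.

**Lemma 3.4 (splitting).** *Let $A\subseteq I$ be nonempty, and suppose that $F_{\{k\}}\ne0$ for every $k\in A$. Then there is $J\subseteq A$ such that $F_J\ne0$ and*
$$N(F_J)\le N(F)-\frac12\Bigl(1+\sum_{k\in A}r_k(F)\Bigr).$$
*In particular, if $A=I$, then $N(F_J)+1\le (N(F)+1)/2$.*

**Proof:** We say that a set $C$ *blocks* a position $k$ if $F_{C\cup\{k\}}=0$. We say that a pair $(C,D)$ *settles* $k$ if
$$k\in C\cup D,\quad\text{or}\quad F_{C_{<k}\cup D_{\ge k}}=0,\quad\text{or}\quad F_{D_{<k}\cup C_{\ge k}}=0.$$
A settled position stays settled when the two sets are exchanged or enlarged.

We maintain an integer $t$ and sets $C,D\subseteq A\cap\{1,\dots,t\}$ with the following properties.

1. $F_C\ne0$ and $F_D\ne0$.
2. $C$ blocks no element of $A$ greater than $t$.
3. $(C,D)$ settles every element of $A$ that is at most $t$.

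By the hypothesis, they hold for $t=0$ and $C=D=\varnothing$. While $t<\max A$, let $j$ be the *largest* element of $A$ greater than $t$ that is blocked by $D$. If there is none, let $j$ be the smallest element of $A$ greater than $t$. Replace $(C,D,t)$ by
$$(C',D',t')=(D,\ C\cup\{j\},\ j).$$

Property 1 is preserved because $C$ does not block $j$. Property 2 is preserved because $D$ blocks no element of $A$ greater than $j$. For Property 3, the position $j$ is settled since $j\in D'$. If there is $k\in A$ with $t<k<j$, then $j$ was chosen as a position blocked by $D$. In that case $C'_{<k}\cup D'_{\ge k}=D\cup\{j\}$, so $k$ is settled.

The process ends with $t=\max A$, where $t\in D$ and $t\notin C$. Let $c_k$ be the contribution of position $k\in I$ to $N(F_C)+N(F_D)$. That is, $c_k$ is the sum of $r_k(F_C)$, counted only if $k\notin C$, and $r_k(F_D)$, counted only if $k\notin D$.

We always have $c_k\le2r_k(F)$. For $k\in A$ we have $c_k\le r_k(F)$. Indeed, $k$ is settled, so either one of the two terms is absent or Lemma 3.3 applies.

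We gain one more unit at position $t$. If $C$ blocks $t$, then Lemma 3.3 gives
$$c_t=r_t(F_C)\le r_t(F)-r_t(F_D)\le r_t(F)-1.$$
Otherwise, add $t$ to $C$. This keeps $F_C\ne0$, increases no $c_k$, and makes $c_t=0\le r_t(F)-1$.

Summing over $k\in I$, we obtain
$$N(F_C)+N(F_D)\le 2N(F)-\sum_{k\in A}r_k(F)-1.$$
Take as $J$ whichever of $C$ and $D$ gives the smaller size. ■

# Chapter 4. Equivalence Checking with Random Symbols

## 4.1 Problem Setup

Let $\mu$ be a probability distribution on $\Sigma$. A *sample of size $s$* is the set $\sigma=\{y_1,\dots,y_s\}$ of $s$ independent draws from $\mu$. We assume that the zero set of any polynomial in finitely many values $g(y_i)$, with $g\in\mathscr G$, is measurable. This holds for discrete distributions and for measurable real or complex guards.

**Definition 4.1.** Let $0<\rho\le1$. A guard class $\mathscr G$ is *$\rho$-dense* for $\mu$ if $\mu\{x\mid g(x)\ne0\}\ge\rho$ for every nonzero $g\in\mathscr G$.

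For given automata, one may take $\mathscr G$ to be the span of the guards on their edges. We access these guards only by evaluating them.

## 4.2 Equivalence Checking Algorithm

Algorithm 1 compares the restrictions of the two automata to a sample. Equivalence of WFAs with $n$ states in total over $s$ symbols can be decided with $O(sn^3)$ field operations, and a counterexample is found within the same bound [7, Theorem 2.3].

**Algorithm 1:** Equivalence checking on a sample

*Input:* SWFAs $\mathcal A_1,\mathcal A_2$ over a $\rho$-dense class with $n\ge1$ states in total, and $0<\delta<1$.

1. Draw a sample $\sigma$ of size $s=\lceil\ln(n/\delta)/\lambda_\rho\rceil$.
2. Evaluate the transition matrices of both automata at every $x\in\sigma$.
3. If the two resulting WFAs over $\sigma$ differ, return a counterexample. Otherwise, return "equivalent".

## 4.3 Correctness and Sample Complexity

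Let $\pi_j=\binom sj\rho^j(1-\rho)^{s-j}$, and define
$$\Gamma(n,s,\rho)=\sum_{0\le j\le s,\ \ 2^j<2n} n\,2^{-j}\,\pi_j .$$
Without the condition $2^j<2n$, this sum would be $n(1-\rho/2)^s$. The truncation gives a better estimate for very small error probabilities.

**Theorem 4.2.** *Let $\mathscr G$ be $\rho$-dense, and let $f\ne0$ be represented by an SWFA over $\mathscr G$ with $n$ states. For a sample $\sigma$ of size $s$, the probability that $\sigma^*$ contains no shortest witness of $f$ is*

*(a) at most $(n-1)(1-\rho/2)^s$;*

*(b) at most $2\,\Gamma(n,s,\rho)$;*

*(c) zero, if $\rho=1$ and $s\ge\lfloor\log_2n\rfloor$.*

**Proof:** We compare the size of the remaining form with a binomial process, using convexity as in Hoeffding [5] and Bentkus [2]. Let $\varphi_0:[0,\infty)\to[0,\infty)$ be convex and nondecreasing with $\varphi_0(1)=1$. Define
$$\varphi_s(z)=(1-\rho)\,\varphi_{s-1}(z)+\rho\,\varphi_{s-1}(z/2).$$
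Each $\varphi_s$ is nonnegative, convex and nondecreasing, and $\varphi_s(z)=\sum_{j=0}^s\pi_j\,\varphi_0(2^{-j}z)$.

Let $F$ be any nonzero restriction of the leading form of $f$, with position set $I$. Let $p_s(F)$ be the probability that $F$ vanishes on all of $\sigma^I$. We prove by induction on $s$ that
$$p_s(F)\le\varphi_s(N(F)). \tag{4.1}$$
If $I=\varnothing$, then $F$ is a nonzero scalar and $p_s(F)=0$. So let $I\ne\varnothing$, and put $N=N(F)\ge1$. The case $s=0$ follows from $\varphi_0(N)\ge1$.

Let $s\ge1$, and fix $w\in\Sigma^I$ with $F(w)\ne0$. For $k\in I$, let $g_k(y)$ be the value of $F$ after the symbol of $w$ at position $k$ is replaced by $y$. By (2.1), $g_k\in\mathscr G$, and $g_k\neq0$ by the choice of $w$. Put
$$A(y)=\{k\in I\mid g_k(y)\ne0\},\qquad \theta(y)=\frac1N\sum_{k\in A(y)}r_k(F).$$
Then $0\le\theta(y)\le1$. Each $k$ belongs to $A(y)$ with probability at least $\rho$, so $\mathbb E[\theta(y)]\ge\rho$.

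Condition on the first draw being $y$. By Lemma 3.4, we can write $y$ at a set $J$ of positions so that $F_J\ne0$ and $N(F_J)\le(1-\theta(y)/2)N$. Here we take $J=\varnothing$ if $A(y)$ is empty.

If $F$ vanishes on $\sigma^I$, then $F_J$ vanishes on $\{y_2,\dots,y_s\}^{I\setminus J}$. These draws are independent of the first one. By the induction hypothesis and convexity, the conditional probability of this event is at most
$$\varphi_{s-1}\Bigl((1-\theta(y))N+\theta(y)\frac N2\Bigr)\le(1-\theta(y))\,\varphi_{s-1}(N)+\theta(y)\,\varphi_{s-1}(N/2).$$
The right side is affine and nonincreasing in $\theta(y)$. Its expectation is therefore at most $\varphi_s(N)$, which proves (4.1).

Apply (4.1) to the leading form, whose size is at most $n-1$ by Lemma 3.2. The choice $\varphi_0(z)=z$ gives (a). The choice $\varphi_0(z)=\max\{2z-1,0\}$ gives (b), since $\varphi_0(2^{-j}n)$ is zero for $2^j\ge2n$ and is at most $2n2^{-j}$ otherwise.

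For (c), let $\rho=1$. We show by induction on $s$ that $N(F)+1<2^{s+1}$ implies $p_s(F)=0$. This is clear for $I=\varnothing$, which is the only possibility when $s=0$. Otherwise, $A(y)=I$ almost surely. Lemma 3.4 then gives $N(F_J)+1<2^s$, and the induction hypothesis applies to $F_J$. Finally, the leading form satisfies $N(F)+1\le n<2^{s+1}$. ■

**Corollary 4.3.** *Over a $\rho$-dense class, Algorithm 1 is always correct on equivalent inputs. On inequivalent inputs, it returns a counterexample with probability at least $1-\delta$. It evaluates the guards at no more than $\lceil(2/\rho)\ln(n/\delta)\rceil$ symbols.*

**Proof:** Apply Theorem 4.2(a) to $f_{\mathcal A_1}-f_{\mathcal A_2}$, and use $\lambda_\rho\ge\rho/2$. ■

Table 4.1 compares our bounds with those that follow from the classical length bound. The classical bound for random symbols is obtained by replacing the symbols of a shortest witness one after another, where each draw succeeds with probability at least $\rho$. The lower bounds are proved in Chapter 5.

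Table 4.1: Worst-case number of symbols for $n$ states, with $\rho$ and the error probability fixed

| Guard class | Symbols | From the length bound [10] | This paper |
|---|---|---|---|
| $\rho$-dense | random | $O(n/\rho)$ | $(1+o(1))\ln n/\lambda_\rho$ |
| $\rho$-dense | best choice | at most $n-1$ | $(1+o(1))\ln n/\lambda_\rho$ |
| all polynomials, infinite $\Sigma\subseteq\mathbb F$ | best choice | at most $n-1$ | exactly $\lfloor\log_2n\rfloor$ |

The following classes have a density that does not depend on their dimension.

**Example 1.** Let $\Sigma$ be a connected open subset of $\mathbb R^m$, and let $\mu$ be absolutely continuous. The real analytic functions form a $1$-dense class. It contains all polynomials and all feedforward networks with $\tanh$ activations. Two inequivalent SWFAs with such guards are almost surely separated by $\lfloor\log_2n\rfloor$ random symbols.

**Example 2.** Let $\mu$ be uniform on $S^m$ for a finite set $S\subseteq\mathbb F$. The polynomials of total degree at most $k<|S|$ form a $(1-k/|S|)$-dense class [11]. The sample size does not depend on $m$.

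**Example 3.** The linear forms on $\mathbb F_2^m$ are $1/2$-dense for the uniform distribution. So a nonzero WFA over $\mathbb F_2$, with any number of transition matrices, stays nonzero with probability at least $1-\delta$ when these matrices are replaced by $\lceil\log_{4/3}(n/\delta)\rceil$ random subset sums of them.

# Chapter 5. Optimal Number of Symbols

## 5.1 Problem Setup

For a nonzero series $f$, let $\kappa(f)$ be the least number of distinct symbols in a witness. Let $K_{\mathscr G}(n)$ be the maximum of $\kappa(f)$ over nonzero series represented by SWFAs over $\mathscr G$ with at most $n$ states. Let $K(n,\rho)$ be the maximum of $K_{\mathscr G}(n)$ over all fields, alphabets, distributions and $\rho$-dense classes.

These quantities limit adaptive algorithms as well as sampling. An *evaluation algorithm* knows the guard class, the states, and the initial and final vectors of its inputs. It learns about the transitions only by requesting the matrices $\Delta_x$ for symbols $x$ of its choice. It is *sound* if it never reports a difference between equivalent inputs, whatever its random choices are.

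**Proposition 5.1.** *A sound evaluation algorithm must request at least $\kappa(f_{\mathcal A})$ symbols before it reports that $\mathcal A$ differs from the zero SWFA.*

**Proof:** Suppose that it reports a difference after requesting a set $\sigma$ with $|\sigma|<\kappa(f_{\mathcal A})$. Let $Z$ be the subspace of guards that vanish on $\sigma$, and let $\Pi:\mathscr G\to\mathscr G$ be a linear projection with kernel $Z$. Apply $\Pi$ to every entry of $\Delta$ to obtain an SWFA $\mathcal A'$ over $\mathscr G$. Since $g-\Pi g\in Z$, we have $\Delta'_y=\Delta_y$ for all $y\in\sigma$. With the same random choices, the algorithm also reports a difference on $\mathcal A'$.

For each $x\in\Sigma$, the functional $g\mapsto(\Pi g)(x)$ vanishes on $Z$. It is therefore a linear combination of the evaluations at the symbols of $\sigma$, and $\Delta'_x$ lies in the span of $\{\Delta_y\mid y\in\sigma\}$. Hence each value of $f_{\mathcal A'}$ is a linear combination of values of $f_{\mathcal A}$ on $\sigma^*$. These are all zero, so $f_{\mathcal A'}=0$, contrary to soundness. ■

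## 5.2 Determinant Automata

**Lemma 5.2.** *For $b=1,\dots,m$, let $g_{b,1},\dots,g_{b,k_b}\in\mathscr G$ be linearly independent and vanish outside a set $X_b\subseteq\Sigma$. There is an SWFA over $\mathscr G$ with $1+\sum_b(2^{k_b}-1)$ states whose series is nonzero, and each of whose witnesses contains at least $k_b$ distinct symbols of $X_b$ for every $b$.*

**Proof:** The $b$-th *block* has the subsets $S\subseteq\{1,\dots,k_b\}$ as states. For $i\notin S$, it has an edge from $S$ to $S\cup\{i\}$ with guard $(-1)^{|\{j\in S\mid j>i\}|}g_{b,i}$. Paths from $\varnothing$ to the full set correspond to permutations, and the signs count inversions. Their total weight on $x_1\cdots x_{k_b}$ is thus $\det(g_{b,i}(x_j))_{i,j}$.

By linear independence, this determinant is nonzero for some choice of symbols. It is zero if two symbols coincide or if one lies outside $X_b$.

Identify the last state of each block with the first state of the next. Give initial weight $1$ to the first state of the chain and final weight $1$ to its last state, and let all other initial and final weights be $0$. On strings of length $\sum_bk_b$, the series is the product of the determinants on consecutive segments. On all other strings it is zero. ■

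**Lemma 5.3.** *Let $\mathbb F=\mathbb R$, and let $\mu$ be uniform on $\Sigma=[0,1)$. Let $X_1,\dots,X_m$ be finite unions of intervals, each of measure at least $\rho$, and let $k_1,\dots,k_m\ge1$. Then the guards in Lemma 5.2 can be chosen to span a $\rho$-dense class of piecewise polynomials.*

**Proof:** Let $g_{b,i}(x)$ be $x^{e(b,i)}$ on $X_b$ and $0$ elsewhere, where the exponents $e(b,i)$ are pairwise distinct positive integers. Divide $[0,1)$ into finitely many intervals, each contained in or disjoint from every $X_b$.

Consider a linear combination in which $g_{b,i}$ has a nonzero coefficient. On each interval inside $X_b$, it is given by a nonzero polynomial, because no other guard has the same exponent. So it has only finitely many zeros in $X_b$. This proves both linear independence and $\rho$-density. ■

## 5.3 Lower Bounds for Dense Classes

The base $1-\rho/2$ is the average of $2^{-H}$, where $H$ indicates an event of probability $\rho$. We realize this average with blocks of many sizes, using fewer of the larger ones.

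**Theorem 5.4.** *For every $0<\rho\le1$ and every integer $s\ge2$, there are a $\rho$-dense class of real piecewise polynomials and an SWFA over it with at most*
$$96\,s^3\,(1-\rho/2)^{-s}$$
*states, whose series $f$ is nonzero and satisfies $\kappa(f)>s$.*

**Proof:** Divide $[0,1)$ into $s^4$ cells of equal length. Put
$$p=\min\{1,\rho+1/s\},\qquad q=1-p/2,\qquad T=4s^2q^{-s}.$$
For each integer $j$ with $0\le j\le s$ and $2^j\le T$, take $m_j=\lceil T2^{-j}\rceil\le2T2^{-j}$ blocks with $k_b=j+1$. For each block, form $X_b$ by including each cell with probability $p$. All these choices are independent. We show that two properties hold together with positive probability.

*First, every $X_b$ has measure at least $\rho$.* This is certain if $p=1$. Otherwise we use Hoeffding's inequality [5]: the mean of $M$ independent variables in $[0,1]$ falls at least $\eta$ below its expectation with probability at most $e^{-2M\eta^2}$. With $M=s^4$ and $\eta=1/s$, a given block fails with probability at most $e^{-2s^2}$. There are at most $4T\le16s^22^s$ blocks, and $16s^22^se^{-2s^2}<1/2$ for $s\ge2$.

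*Second, for every sequence of $s$ cells, there is a block $b$ such that fewer than $k_b$ terms of the sequence lie in $X_b$.* Fix a sequence whose distinct cells have multiplicities $a_1,a_2,\dots$. Let $H$ be the number of its terms that lie in one random set $X_b$. By Jensen's inequality,
$$\mathbb E[2^{-H}]=\prod_i\bigl(1-p+p2^{-a_i}\bigr)\ge\prod_i q^{a_i}=q^s.$$
The values $j$ with $2^j>T$ contribute at most $1$ to $\sum_jT2^{-j}\Pr[H=j]$. Summing over the values of $j$ that we use, we get
$$\sum_j m_j\Pr[H=j]\ge Tq^s-1=4s^2-1.$$
By independence, the probability that no block has $H=k_b-1$ is at most $e^{1-4s^2}$. There are $s^{4s}$ sequences, and $s^{4s}e^{1-4s^2}\le e^{1-4s}<1/2$.

Fix sets with both properties, and apply Lemmas 5.2 and 5.3. By the second property, any set of $s$ symbols has fewer than $k_b$ elements in some $X_b$. It therefore misses $f$, and $\kappa(f)>s$.

The number of states is at most
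$$\sum_jm_j2^{j+1}\le4T(s+1)\le24s^3q^{-s}.$$
Finally, $q\ge(1-\rho/2)(1-1/s)$ and $(1-1/s)^{-s}\le4$, which gives the stated bound. ■

**Corollary 5.5.** *If $n\to\infty$ and $\rho=n^{-o(1)}$, in particular if $\rho$ is fixed, then*
$$K(n,\rho)=(1+o(1))\,\frac{\ln n}{\lambda_\rho}.$$

**Proof:** Let $U=\ln n/\lambda_\rho$, so that $\log_2n\le U\le(2/\rho)\ln n$. For $s=\lceil U\rceil$, the bound in Theorem 4.2(a) is less than $1$. Hence $K(n,\rho)\le\lceil U\rceil$.

For the other direction, let $s=\lfloor(\ln n-\ln(96U^3))/\lambda_\rho\rfloor$. Since $\ln U=o(\ln n)$, we have $s=(1-o(1))U$, and $2\le s\le U$ for large $n$. Then $96s^3e^{\lambda_\rho s}\le n$, and Theorem 5.4 gives $K(n,\rho)>s$. ■

By Proposition 5.1, for such $\rho$ and fixed $\delta$, Algorithm 1 uses an asymptotically optimal worst-case number of symbols among all sound evaluation algorithms.

The error bound in Theorem 4.2(b) is also nearly optimal, for all values of the parameters. The loss is a factor of $4$ in the number of states and $O(\log n)$ in the probability.

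**Theorem 5.6.** *For all $n,s\ge1$ and $0<\rho\le1$, there are a $\rho$-dense class of real piecewise polynomials and a nonzero series with at most $4n$ states over it that is missed by a sample of size $s$ with probability at least*
$$\frac12\min\Bigl\{1,\ \frac{\Gamma(n,s,\rho)}{\log_2n+2}\Bigr\}.$$

**Proof:** The sum defining $\Gamma$ has at most $\log_2n+2$ terms. Let $j$ index a largest one. Since $2^j<2n$, the integer $m=\lfloor2n2^{-j}\rfloor$ is at least $n2^{-j}$.

Choose sets $X_1,\dots,X_m\subseteq[0,1)$ that are independent events of probability $\rho$. They can be formed from $2^m$ intervals, one for each pattern of membership. Apply Lemmas 5.2 and 5.3 with $k_b=j+1$ for all $b$. The automaton has at most $m2^{j+1}\le4n$ states.

The sample misses its series whenever some $X_b$ receives exactly $j$ draws. These $m$ events are independent, and each has probability $\pi_j$. Their union has probability $1-(1-\pi_j)^m\ge\frac12\min\{1,m\pi_j\}$, and $m\pi_j\ge\Gamma(n,s,\rho)/(\log_2n+2)$. ■

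## 5.4 Exact Values for Piecewise Irreducible Classes

Call a guard class *irreducible* if, for any finitely many nonzero members, there is a symbol at which all of them are nonzero. Every $1$-dense class is irreducible. So is the class of polynomials on an infinite subset of $\mathbb F$.

**Theorem 5.7.** *Let $\Sigma$ be the disjoint union of $\Sigma_1,\dots,\Sigma_m$. Let $\mathscr G_i$ be an irreducible class on $\Sigma_i$ of dimension $d_i\le\infty$. Let $\mathscr G$ consist of all functions whose restriction to each $\Sigma_i$ lies in $\mathscr G_i$. Then, for every $n\geq1$,*
$$K_{\mathscr G}(n)=\max\Bigl\{\sum_{i=1}^m s_i\ \Bigm|\ s_i\in\mathbb Z,\ \ 0\le s_i\le d_i,\ \ \sum_{i=1}^m(2^{s_i}-1)\le n-1\Bigr\}.$$
*In particular, an irreducible class of dimension $d$ has $K_{\mathscr G}(n)=\min\{d,\lfloor\log_2n\rfloor\}$.*

**Proof:** For the lower bound, take feasible $s_1,\dots,s_m$. For each $i$ with $s_i>0$, choose $s_i$ linearly independent members of $\mathscr G_i$ and extend them by zero. Apply Lemma 5.2 with the disjoint sets $\Sigma_i$.

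For the upper bound, let $f\ne0$ have at most $n$ states, let $F$ be its leading form, and let $w$ be a shortest witness. Let $I_i$ be the set of positions where $w$ has a symbol of $\Sigma_i$, and put $N_i=\sum_{k\in I_i}r_k(F)$. By Lemma 3.2, $\sum_iN_i\le n-1$. For $i=1,\dots,m$ in turn, we rewrite $w$ on $I_i$ while keeping it a witness.

Fix the current symbols of $w$ outside $I_i$, and let the positions of $I_i$ range over $\Sigma_i$. This gives a nonzero form of size at most $N_i$ over the alphabet $\Sigma_i$.

Suppose that the present form still has a position. Take an assignment on which it is nonzero. By (2.1), varying one position of this assignment gives a nonzero member of $\mathscr G_i$. By irreducibility, some $y\in\Sigma_i$ makes all these functions nonzero. So Lemma 3.4 applies with $A$ equal to the whole position set. Writing $y$ as in that lemma keeps the form nonzero and divides $N+1$ by at least $2$.

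Repeating this step fills all of $I_i$ after $t_i$ steps, where $2^{t_i}\le N_i+1$. At most $t_i$ distinct symbols are used.

If $d_i<t_i$, we can use fewer. The matrices $\Delta_x$ with $x\in\Sigma_i$ span a space of dimension at most $d_i$. Choose a basis among them, and expand the matrix at each position of $I_i$ in this basis. Some term of the resulting expansion of $f(w)$ is nonzero. It gives a witness with at most $d_i$ distinct symbols on $I_i$.

The final witness has at most $\sum_is_i$ distinct symbols, where $s_i=\min\{t_i,d_i\}$. These numbers are feasible, since $\sum_i(2^{s_i}-1)\le\sum_iN_i\le n-1$. ■

**Example 4.** For the class $\mathscr G^{\mathrm{poly}}$ of [12] on an infinite subset of $\mathbb F$, the value is $\lfloor\log_2n\rfloor$. It is attained by the Vandermonde product $\prod_{i<j}(x_j-x_i)$. A read-once oblivious algebraic branching program is an acyclic SWFA over this class. So over an infinite field, any nonzero polynomial that vanishes at all points with fewer than $s$ distinct coordinates needs such a program with at least $2^s$ nodes. This holds for any degree, number of variables and variable order.

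**Example 5.** For real functions that are polynomial on each of $m$ fixed intervals of positive length, and for $n=1+m(2^t-1)$, the value is exactly $mt$. For functions that are constant on each of $m$ fixed pieces, the value is $\min\{m,n-1\}$. The latter case covers $\mathscr G^{\mathrm{wfa}}$, and $\mathscr G^{\mathrm{div}}$ with fixed borders, from [12]. It shows that a logarithmic bound needs some hypothesis on the guards.

## 5.5 Discussion

Our upper bounds concern a series that is fixed before the sample is drawn. They apply to the equivalence queries of the learner in [12] when the guard class is $\rho$-dense and a fresh sample is drawn for each query. If the target has $n$ states and at most $E$ such queries are asked, it is enough to compare target and hypothesis over $\lceil\ln(2nE/\delta)/\lambda_\rho\rceil$ symbols each time. All answers are then correct with probability at least $1-\delta$.

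Recovering all states from strings over $\sigma$ can require exponentially more symbols. For $n\ge3$, let $f(x_1x_2)=\sum_{i=1}^{n-2}x_1^ix_2^i$ on real strings of length two, and let $f$ be zero on other strings. Its Hankel matrix has rank $n$, while $\mathbf H_{(\sigma^*,\sigma^*)}$ has rank at most $|\sigma|+2$. A Hankel block of full rank over $\sigma$ therefore needs at least $n-2$ symbols, even though the guards are $1$-dense.

# Chapter 6. Conclusion and Future Work

We studied how many symbols are needed to separate SWFAs over a field. For $\rho$-dense guard classes, we proved that $s$ random symbols fail with probability at most $(n-1)(1-\rho/2)^s$. For $\rho=n^{-o(1)}$, the resulting number of symbols is asymptotically optimal in the worst case over these classes, even for sound algorithms that choose their symbols adaptively. For piecewise irreducible classes, we determined the exact number for every $n$.

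Our lower bounds for dense classes use real guards with many pieces. A particular class, such as the linear forms over $\mathbb F_2$, may admit a smaller leading constant, and we have not determined it. Our results also concern exact vanishing only. A version that bounds the magnitude of $f$ on $\sigma^*$ from below would be needed to apply them to the noisy data of spectral learning.
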